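\documentclass[11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{times,hyperref}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}

\def\G{\mathcal{G}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\I{\mathcal{I}}
\def\T{\mathcal{T}}
\def\J{\mathcal{J}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\vs{\vspace{0.2cm}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The Mori-Zwanzig memory of deep networks\\ and the Shannon capacity of a neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long the Mori-Zwanzig (MZ) memory of a noisy deep network can be when the projection operators are the best ones of a given rank. Let $\eps(K)$ be the least error probability with which one of $K$ messages can be sent through one noisy layer. For every noise density, width and rank $r$, the worst-case memory length equals, within universal constant factors, the least $\ell$ such that $\ell\,\eps(r\ell)\geq 1$. The proof rests on an asymptotically lossless inequality that converts slow modes of a conditional expectation operator into an error-correcting code. For layers of $N$ independently perturbed neurons we obtain a phase transition at rank $e^{NC}$, where $C$ is the Shannon capacity of one neuron. Above this threshold the memory of every network can be made exponentially small, regardless of its weights and depth. Below it, the memory can last for exponentially many layers under every choice of projections, even in sparse $\tanh$ networks of linear width. For Gaussian noise, $C$ is also the exact exponent of the size needed to replace a network of arbitrary depth by one with two hidden layers.
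\end{abstract}

\end{frontmatter}

\section{Introduction}

Viewing the layers of a neural network as time steps of a dynamical system \cite{E2017} makes the tools of model reduction available to deep learning. Venturi and Li \cite{VL} applied one such tool, the Mori-Zwanzig (MZ) formalism \cite{Mori,Zwanzig,Darve}, to networks perturbed by random noise. One keeps finitely many functions of each layer and eliminates all others by a projection. The result is an exact equation with a term that depends on all previous layers, called the {\em memory} of the network. The reduction is useful when this memory is short. A sufficient condition for memory decay is proved in \cite{VL}. It has no converse, it does not improve with the rank of the projection, and for wide networks with uniform noise it requires an amplitude of about $n+1/2$ at layer $n$. This leaves the basic question open: at a given noise level, how many variables must be resolved to make the memory short?

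In this paper we answer this question for the class of networks analyzed in \cite{VL}, i.e., networks with additive noise and arbitrary layer maps with values in $[-1,1]^N$. Let $\eps(K)$ be the least error probability of a code that sends one of $K$ messages through a single noisy layer. We show that the best weight-independent contraction factor $\kappa(r)$ that projections of rank $r$ can achieve satisfies
\begin{equation}
\frac{j-1}{j}\,\eps(\lceil r/j\rceil)\leq 1-\kappa(r)\leq \frac{j+1}{j-1}\,\eps(j^2r),\qquad j=2,3,\ldots
\label{main1}
\end{equation}
(Theorem \ref{thm:kappa}). Hence the contraction factor is essentially a probability of correct decoding. We then show that the worst-case number of layers $\Lambda^*(r)$ needed to halve the memory satisfies
\begin{equation}
\frac{t(r)}{24}\leq \Lambda^*(r)\leq 20\,t(r),\qquad t(r)=\min\{\ell\geq 1:\ \ell\,\eps(r\ell)\geq 1\}
\label{main2}
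\end{equation}
(Theorem \ref{thm:length}). Both results hold for every width, rank and noise density. When the neurons are perturbed independently, they imply that MZ reduction has a sharp threshold at rank $e^{NC}$, where $C$ is the Shannon capacity of one neuron. Above the threshold the memory is negligible after one layer. Below it the worst-case memory length is exponential in $N$, with an exponent determined by Shannon's reliability function. The threshold is already attained by sparse $\tanh$ networks with bounded weights, and it also governs the reduction of deep networks to shallow ones.

Earlier estimates of MZ memory, e.g., \cite{VL,ZDV}, are upper bounds for a prescribed projection. The loss of information in noisy networks has been studied through Doeblin conditions and strong data processing inequalities \cite{MaassSontag,PW2016,Zhou}. These describe when the input is forgotten altogether, which in MZ terms corresponds to projecting onto constants. Niesen, Fragouli and Tuninetti \cite{Niesen} used error exponents to bound the mutual information across long cascades of channels, and our networks with long memory decode and re-encode as such cascades do. Operator norms, however, are sensitive to events of arbitrarily small probability, which mutual information does not control. The singular values of conditional expectation operators are known to give {\em lower} bounds on error probabilities \cite{Calmon}. Our main tool goes in the other direction, and constructs a code from the singular functions. It uses the spectral embedding behind higher-order Cheeger inequalities \cite{LOT,LRTV}. Those inequalities produce a partition and lose a square root.\footnote{For the first nontrivial eigenvalue, this loss can be avoided by replacing cuts with effective conductances \cite{Schild}.} We only need codewords, and by drawing them from a determinantal process we lose a factor that tends to one.

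The paper proceeds as follows. In section \ref{sec:model} we recall the MZ equation and define the contraction factor and the memory length. In section \ref{sec:codes} we relate slow modes to codes and prove \eqref{main1}. In section \ref{sec:memory} we prove \eqref{main2} and its analogue for recurrent networks. Section \ref{sec:wide} establishes the phase transition, section \ref{sec:tanh} shows that it is sharp for $\tanh$ networks, and section \ref{sec:shallow} treats the reduction to two hidden layers. Section \ref{sec:summary} summarizes the results. Two appendices collect the facts on capacity and on expander codes that we use.

\section{Noisy neural networks and their memory}
\label{sec:model}

We consider the network
\begin{equation}
\bm X_{n+1}=\bm F_n(\bm X_n)+\bm \xi_n,\qquad n=0,\ldots,L-1,
\label{net}
\end{equation}
where each $\bm F_n$ is a Borel map with values in $[-1,1]^N$. The input $\bm X_0\in\mathbb{R}^d$ has an arbitrary law. The vectors $\bm\xi_n$ are independent of each other and of $\bm X_0$, and have a common probability density function (PDF) $\rho_N$ on $\mathbb{R}^N$. We write $\bm\xi$ for a generic vector with this PDF. The basic example of a layer is
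\begin{equation}
\bm F_n(\bm x)=\tanh(\bm W_n\bm x+\bm b_n).
\label{tanhlayer}
\end{equation}

\subsection{The MZ equation}

As in \cite{VL}, operators are indexed starting from the output. Let $H_m$ be the real $L^2$ space of the law of $\bm X_{L-m}$. For $0\leq m\leq n\leq L$ define
\begin{equation}
\G(n,m):H_m\to H_n,\qquad \G(n,m)v(\bm x)=\E\left[v(\bm X_{L-m})\,|\,\bm X_{L-n}=\bm x\right].
\end{equation}
These operators have norm one, and $\G(n,j)\G(j,m)=\G(n,m)$. Given an observable $u\in H_0$, set $q_n=\G(n,0)u$. The output of the network is $q_L(\bm x)=\E[u(\bm X_L)|\bm X_0=\bm x]$.

Let $\P_m$ be a projection in $H_m$ and let $\Q_m=\I-\P_m$. Projections are orthogonal unless we say otherwise. The MZ equation of \cite{VL} is
\begin{equation}
q_{n+1}=\G(n+1,n)\Big[\P_nq_n+\Phi(n,0)\Q_0q_0+\sum_{m=0}^{n-1}\Phi(n,m)\P_mq_m\Big],
\label{MZ}
\end{equation}
where the {\em memory operator} is
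\begin{equation}
\Phi(n,m)=\Q_n\G(n,n-1)\cdots\Q_{m+1}\G(m+1,m),\qquad \Phi(m,m)=\I.
\end{equation}
Telescoping $\G(n,j)\Phi(j,m)$ over $j$ gives the discrete Dyson identity
\begin{equation}
\G(n,m)-\Phi(n,m)=\sum_{j=m+1}^{n}\G(n,j)\P_j\G(j,j-1)\Phi(j-1,m).
\label{dyson}
\end{equation}

\vs\noindent
{\bf Remark:} The norm of $H_m$ is the one given by Mori's inner product, and it measures mean square error on the data. The estimates in \cite{VL} use Lebesgue measure on the range of each layer instead. We do not use that norm because, when the ranges grow, it reports a contraction even for the constant function, which $\G$ preserves.

\subsection{Contraction factor and memory length}

Fix $N$ and $\rho_N$, and let $r\geq1$. The {\em optimal contraction factor} is
\begin{equation}
\kappa(r)=\sup\ \min_{\operatorname{rank}\P_m\leq r}\left\|\Q_m\G(m,m-1)\right\|^2,
\end{equation}
where the supremum is over all networks \eqref{net}, input laws and layers. The {\em memory length} $\Lambda(r)$ of a network with a given input law is the least $\ell\geq1$ for which there are projections of rank at most $r$ such that
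\begin{equation}
\left\|\Phi(n,m)\right\|\leq \frac12\qquad\text{whenever}\quad n-m\geq \ell.
\end{equation}
For these projections $\|\Phi(n,m)\|\leq 2^{-\lfloor (n-m)/\ell\rfloor}$, so the terms of the sum in \eqref{MZ} decay exponentially on the scale $\ell$. We denote by $\Lambda^*(r)$ the supremum of $\Lambda(r)$ over all networks, depths and input laws. In both definitions the projections may depend on the network and on the input law.

We shall use the singular values $s_k(\T)=\inf\{\|\T-\mathcal{S}\|:\operatorname{rank}\mathcal{S}<k\}$ of a compact operator, and the following classical facts \cite[Ch.~II]{GK}. Multiplication by operators of norm at most one does not increase $s_k$. The minimum of $\|(\I-\P)\T\|$ over projections of rank at most $r$ is $s_{r+1}(\T)$. For orthonormal families $\{f_k\}$ and $\{v_k\}$ with at most $K$ elements, Ky Fan's inequalities state that
\begin{equation}
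\sum_k\langle f_k,\T v_k\rangle\leq\sum_{k=1}^Ks_k(\T),\qquad \sum_k\|\T v_k\|^2\leq\sum_{k=1}^Ks_k(\T)^2.
\label{kyfan}
\end{equation}
Finally, Horn's inequality states that $\prod_{k\leq K}s_k(\mathcal{S}\T)\leq\prod_{k\leq K}s_k(\mathcal{S})s_k(\T)$.

\section{Slow modes and error-correcting codes}
\label{sec:codes}

Let $\bm A$ have law $\mu$ on $[-1,1]^N$ and be independent of $\bm\xi$. Let $p$ be the PDF of $\bm Y=\bm A+\bm\xi$, and define
\begin{equation}
\T_\mu:L^2(p)\to L^2(\mu),\qquad \T_\mu v(\bm a)=\int\rho_N(\bm y-\bm a)v(\bm y)\,d\bm y.
\end{equation}
Its adjoint is $\T_\mu^*f(\bm y)=\E[f(\bm A)|\bm Y=\bm y]$. If $\mu$ is the law of $\bm F_{L-m}(\bm X_{L-m})$, then $\G(m,m-1)$ is $\T_\mu$ followed by the isometry $f\mapsto f\circ\bm F_{L-m}$. Every $\mu$ arises in this way, so
\begin{equation}
\kappa(r)=\sup_\mu s_{r+1}(\T_\mu)^2.
\label{kappamu}
\end{equation}
The compactness needed here is provided by the following Lemma.

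\begin{lemma}
\label{lem:trunc}
Let $\nu_N$ be a positive PDF on $\mathbb{R}^N$. For $\Gamma>0$ set
$\omega(\Gamma)=\sup_{\bm a\in[-1,1]^N}\Prob\{\rho_N(\bm\xi)>\Gamma\nu_N(\bm a+\bm\xi)\}$. Then, for every $\mu$,
\begin{equation}
s_{r+1}(\T_\mu)\leq\sqrt{\Gamma/(r+1)}+\sqrt{\omega(\Gamma)}.
\label{trunc}
\end{equation}
Moreover, $\omega(\Gamma)\to0$ as $\Gamma\to\infty$. Hence $\T_\mu$ is compact and $\kappa(r)\to0$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Write $\T_\mu=\T'+\T''$, where $\T'$ keeps the part of the kernel on which $\rho_N(\bm y-\bm a)\leq\Gamma\nu_N(\bm y)$. The squared Hilbert-Schmidt norm of $\T'$ is at most
\[
\int_{\{p>0\}}\int\frac{\Gamma\nu_N(\bm y)\rho_N(\bm y-\bm a)}{p(\bm y)}\,\mu(d\bm a)\,d\bm y\leq\Gamma .
\]
By the Cauchy-Schwarz inequality, $|\T''v|^2\leq\omega(\Gamma)\,\T_\mu(v^2)$, so $\|\T''\|^2\leq\omega(\Gamma)$. This proves \eqref{trunc}. The probability defining $\omega(\Gamma)$ is at most $\int(2\rho_N(\bm y-\bm a)-\Gamma\nu_N(\bm y))_+d\bm y$. This integral is continuous in $\bm a$ and decreases to zero as $\Gamma\to\infty$. By Dini's theorem the convergence is uniform.
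\end{proof}

A {\em code} of size $K$ consists of codewords $\bm a_1,\ldots,\bm a_K\in[-1,1]^N$ and a Borel decoder $D:\mathbb{R}^N\to\{1,\ldots,K\}$. We set
\begin{equation}
\eps(K)=\inf_{\bm a_1,\ldots,\bm a_K,D}\ \frac1K\sum_{k=1}^K\Prob\{D(\bm a_k+\bm\xi)\neq k\}.
\end{equation}
Deleting the worst codeword shows that $\eps(K)$ is nondecreasing in $K$.

\subsection{From slow modes to codes}

By a slow mode we mean a singular function whose singular value is close to one. The next Theorem shows that slow modes, for any law $\mu$, force the existence of a good code of comparable size.

\begin{theorem}
\label{thm:modes}
For every $\mu$ and all integers $1\leq K<M$,
\begin{equation}
\eps(K)\leq\frac{M-1}{M-K}\cdot\frac1M\sum_{j=1}^M\left(1-s_j(\T_\mu)^2\right).
\label{modes}
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=M^{-1}\sum_{j\leq M}(1-s_j^2)$ and $\delta=(K-1)/(M-1)$. We must show that $\eps(K)\leq\lambda/(1-\delta)$. We may assume that $L^2(\mu)$ is infinite-dimensional, since attaching to $\bm A$ an independent uniform label changes neither $\bm Y$ nor the singular values.

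Choose orthonormal $f_1,\ldots,f_M\in L^2(\mu)$ with $\|\T_\mu^*f_j\|=s_j$. Set $\bm f=(f_1,\ldots,f_M)$ and $\bm g(\bm y)=\E[\bm f(\bm A)|\bm Y=\bm y]$. Then
\begin{equation}
\E\left|\bm f(\bm A)-\bm g(\bm Y)\right|^2=M\lambda.
\label{mmse}
\end{equation}
Define the probability measure $\tilde\mu=|\bm f|^2\mu/M$ and the unit vectors $\bm e=\bm f/|\bm f|$. By orthonormality, every unit vector $\bm v\in\mathbb{R}^M$ satisfies
\begin{equation}
\int(\bm e\cdot\bm v)^2d\tilde\mu=\frac1M.
\label{iso}
\end{equation}

Draw $(\bm A_1,\ldots,\bm A_M)$ with density $\det[f_i(\bm a_j)]^2/M!$ relative to $\mu^{\otimes M}$. This is a determinantal process \cite{HKPV}, and the marginal density of any $k$ of its points is $\frac{(M-k)!}{M!}\det[\bm f(\bm a_i)\cdot\bm f(\bm a_j)]_{i,j\leq k}$. Thus $\bm A_1$ has law $\tilde\mu$, and given $\bm A_1=\bm a$ every other point has law
\begin{equation}
\frac{M}{M-1}\left[1-(\bm e(\bm a)\cdot\bm e(\bm a'))^2\right]\tilde\mu(d\bm a').
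\label{palm}
\end{equation}
Use $\bm A_1,\ldots,\bm A_K$ as codewords, and decode $\bm y$ to the index $k$ that maximizes $|\bm e(\bm A_k)\cdot\bm g(\bm y)|$. We count ties as errors. By symmetry it suffices to bound the error probability of the first message.

Condition on $\bm A_1=\bm a$ and on the received vector $\bm y=\bm a+\bm\xi$. Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\bm f(\bm a)$ and $\bm g(\bm y)$, with $\theta=\pi/2$ if $\bm g(\bm y)=\bm 0$. Set $h=\sin^2\theta$. The distance from $\bm f(\bm a)$ to the span of $\bm g(\bm y)$ is $|\bm f(\bm a)|\sin\theta$, so $|\bm f(\bm a)|^2h\leq|\bm f(\bm a)-\bm g(\bm y)|^2$. Since $\bm A_1$ has law $\tilde\mu$, equation \eqref{mmse} gives $\E h\leq\lambda$. It is therefore enough to prove that
\begin{equation}
\Prob\{\text{error}\,|\,\bm a,\bm y\}\leq\frac{h}{1-\delta}.
\label{pointwise}
\end{equation}

This is trivial if $h\geq1-\delta$, so suppose $h<1-\delta$. An error requires one of the other $K-1$ codewords to lie in the set $S$ of points $\bm a'$ for which the line of $\bm e(\bm a')$ is within angle $\theta$ of the line of $\bm g(\bm y)$. By \eqref{iso} and Markov's inequality, $\tilde\mu(S)\leq1/(M(1-h))$. The union bound and \eqref{palm} yield
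\begin{equation}
\Prob\{\text{error}\,|\,\bm a,\bm y\}\leq\frac{\delta}{1-h}\,\sup_{\bm a'\in S}\left[1-(\bm e(\bm a)\cdot\bm e(\bm a'))^2\right].
\label{union}
\end{equation}
If $h\leq1/2$, the lines of $\bm e(\bm a)$ and $\bm e(\bm a')$ make an angle at most $2\theta\leq\pi/2$. The supremum is then at most $\sin^22\theta=4h(1-h)$, and \eqref{union} is at most $4\delta h\leq h/(1-\delta)$. If $1/2<h<1-\delta$, then $h(1-h)\geq\delta(1-\delta)$, and \eqref{union} is at most $\delta/(1-h)\leq h/(1-\delta)$. This proves \eqref{pointwise}.
\end{proof}

\noindent
{\bf Remark:} With independent codewords the bracket in \eqref{palm} would be absent, and the argument would leave an additive error of order $\delta$. The repulsion between codewords removes this term. This matters because $\lambda$ will be exponentially small. Note also that the proof does not use the additive form of the noise.

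\subsection{From codes to slow modes}

\begin{proposition}
\label{prop:codes}
Let $1\leq M<K$, and suppose that there is a code of size $K$ with average error probability $\eps$. Then there is a finitely supported $\mu$ such that
\begin{equation}
\frac1M\sum_{j=1}^M\left(1-s_j(\T_\mu)^2\right)\leq\left(1+\frac{M-1}{K-1}\right)\eps.
\label{codes}
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi(k|l)=\Prob\{D(\bm a_l+\bm\xi)=k\}$. Given a set $S$ of $M$ messages, let $U$ be uniform on $S$ and let $\mu$ be the law of $\bm A=\bm a_U$. For $k\in S$ put $\beta_k=\sum_{l\in S\setminus\{k\}}\pi(k|l)$, so that $\Prob\{D(\bm Y)=k\}=(\pi(k|k)+\beta_k)/M$. Let $v_k$ be the indicator of $\{D=k\}$, normalized in $L^2(p)$; we omit it if this set is null. Keeping only the contribution of $U=k$,
\[
\|\T_\mu v_k\|^2\geq\frac{\pi(k|k)^2}{\pi(k|k)+\beta_k}\geq\pi(k|k)-\beta_k.
\]
By \eqref{kyfan}, the left hand side of \eqref{codes} is at most $M^{-1}\sum_{k\in S}(1-\pi(k|k)+\beta_k)$. The average of this quantity over all sets $S$ equals the right hand side of \eqref{codes}.
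\end{proof}

\begin{theorem}
\label{thm:kappa}
For every PDF $\rho_N$ and all integers $r\geq1$ and $j\geq2$,
\[
\frac{j-1}{j}\,\eps(\lceil r/j\rceil)\leq1-\kappa(r)\leq\frac{j+1}{j-1}\,\eps(j^2r).
\]
\end{theorem}

\begin{proof}
For the first inequality apply Theorem \ref{thm:modes} with $M=r+1$ and $K=\lceil r/j\rceil$. Then $(K-1)/(M-1)\leq1/j$, and the average in \eqref{modes} is at most $1-s_{r+1}^2$. For the second apply Proposition \ref{prop:codes} with $M=jr$ and $K=j^2r$. The average in \eqref{codes} is at least $(1-1/j)(1-s_{r+1}^2)$. In both cases we conclude by \eqref{kappamu}.
\end{proof}

\section{Analysis of the MZ memory operator}
\label{sec:memory}

The contraction factor alone does not determine the memory length, because projections at different layers can remove different modes. We first quantify this effect.

\begin{lemma}
\label{lem:rank}
Let $0\leq m<n\leq L$.
\begin{enumerate}
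\item[(i)] For all bounded projections of rank at most $r$, orthogonal or not, $\|\Phi(n,m)\|\geq s_{r(n-m)+1}(\G(n,m))$.
\item[(ii)] If $n+k\leq L$, there are orthogonal projections $\P_{m+1},\ldots,\P_{n+k}$ of rank at most $r$ such that $\|\Phi(n+k,m)\|\leq s_{rk+1}(\G(n,m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right hand side of \eqref{dyson} has rank at most $r(n-m)$, which proves (i). For (ii), take $\P_j=0$ for $m<j\leq n$, so that $\Phi(n,m)=\G(n,m)$. For $j>n$ let $\P_j$ project onto the $r$ leading left singular vectors of $\G(j,j-1)\Phi(j-1,m)$. Then $s_i(\Phi(j,m))\leq s_{i+r}(\Phi(j-1,m))$ for all $i$. Iterating $k$ times gives the claim.
\end{proof}

The next Lemma shows that a message which survives many layers produces slow modes of the whole product.

\begin{lemma}
\label{lem:message}
Let $m<n$ and let $U$ be uniform on $\{1,\ldots,K\}$. Suppose that $D$ is a function of $\bm X_{L-n}$, that $D'$ is a function of $\bm X_{L-m}$, and that $\Prob\{D=D'=U\}\geq1-\eta$. Then $s_k(\G(n,m))\geq1-6\eta$ for all $k\leq K/2+1$.
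\end{lemma}

\begin{proof}
Let $x_i=K\,\Prob\{D=D'=U=i\}$ and $y_i=K\,\Prob\{U\neq i,\ i\in\{D,D'\}\}$. Then $x_i\leq1$, $\sum x_i\geq K(1-\eta)$ and $\sum y_i\leq2K\eta$. The events $\{D=i\}$ and $\{D'=i\}$ have probability at most $(1+y_i)/K$. When $x_i>0$, their normalized indicators $f_i\in H_n$ and $v_i\in H_m$ therefore satisfy
\[
\langle f_i,\G(n,m)v_i\rangle\geq\frac{x_i}{1+y_i}\geq x_i-y_i.
\]
By \eqref{kyfan}, $\sum_{i\leq K}(1-s_i)\leq3K\eta$. The left hand side is at least $(K-k+1)(1-s_k)\geq K(1-s_k)/2$.
\end{proof}

\subsection{The optimal memory length}

Recall that $t(r)$ is the least integer $\ell\geq1$ with $\ell\,\eps(r\ell)\geq1$. It is finite, since Lemma \ref{lem:trunc} and Theorem \ref{thm:kappa} give $\eps(K)>0$ for large $K$.

\begin{theorem}
\label{thm:length}
For every width $N$, every PDF $\rho_N$ and every rank $r\geq1$,
\[
\frac{t(r)}{24}\leq\Lambda^*(r)\leq20\,t(r).
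\]
\end{theorem}

\begin{proof}
Write $t=t(r)$. For the upper bound, take any network and set $K=rt$. Theorem \ref{thm:modes} with $M=2K$ shows that every layer satisfies
\[
s_{2K}(\G(j,j-1))^2\leq1-\frac{\eps(K)}{2}\leq1-\frac{1}{2t}.
\]
Hence the product of the first $4K$ singular values of each layer is at most $(1-1/(2t))^K$. Applying Horn's inequality to $6t$ consecutive layers and taking the $4K$-th root, we obtain
\[
s_{4K}(\G(m+6t,m))\leq\left(1-\frac1{2t}\right)^{3t/2}\leq e^{-3/4}<\frac12.
\]
Lemma \ref{lem:rank}(ii) with $k=4t$ now provides $\P_{m+1},\ldots,\P_{m+10t}$ such that $\|\Phi(m+10t,m)\|\leq1/2$. Make this choice for $m=0,10t,20t,\ldots$ as long as $m+10t\leq L$, and set the remaining projections to zero. Any $20t$ consecutive layers contain one of these blocks, and all other factors of $\Phi$ have norm at most one. Thus $\Lambda(r)\leq20t$.

For the lower bound we may assume $t>24$. Let $\ell=\lfloor(t-1)/24\rfloor$. Since $\eps(r(t-1))<1/(t-1)$, Markov's inequality gives a code of size $K\geq r(t-1)/2$ in which every codeword has error probability less than $2/(t-1)$. Consider the network of depth $L=\ell$ with
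\[
\bm X_0=\bm a_U,\qquad \bm F_0(\bm X_0)=\bm X_0,\qquad \bm F_n(\bm x)=\bm a_{D(\bm x)}\quad(n\geq1),
\]
where $U$ is uniform. The codewords are distinct, so $\bm X_0$ determines $U$. Moreover, $\Prob\{D(\bm X_\ell)\neq U\}<2\ell/(t-1)\leq1/12$. Since $r\ell\leq K/2$, Lemmas \ref{lem:rank}(i) and \ref{lem:message} give $\|\Phi(\ell,0)\|>1/2$ for all projections of rank at most $r$. Hence $\Lambda(r)\geq\ell+1\geq t/24$.
\end{proof}

\subsection{Recurrent networks}

The classical MZ setting is a stationary autonomous system with one fixed projection. Here this means that $\bm F_n=\bm F$, that $\bm X_0$ has an invariant law, and that $\P_n=\P$. The one-layer operator is then a fixed operator $\G$. Let $\Lambda^{\rm rec}(r)$ be the supremum, over $\bm F$ and the invariant law, of the least $\ell$ such that $\|(\Q\G)^\ell\|\leq1/2$ for some $\P$ of rank at most $r$.

\begin{proposition}
\label{prop:rec}
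With the convention $1/0=\infty$,
\begin{equation}
\frac{1}{6\,\eps(4r)}\leq\Lambda^{\rm rec}(r)\leq\frac{4}{\eps(\lceil r/2\rceil)}.
\end{equation}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:kappa}, the best $\P$ gives $\|(\Q\G)^\ell\|\leq\kappa(r)^{\ell/2}\leq\exp(-\ell\,\eps(\lceil r/2\rceil)/4)$. This implies the upper bound.

For the lower bound we may assume $3\eps(4r)<1$. Fix $\lambda\in(3\eps(4r),1)$. Proposition \ref{prop:codes} with $M=2r$ and $K=4r$ gives a finitely supported $\mu$ with $s_{r+1}(\T_\mu)^2\geq1-\lambda$. The Dvoretzky-Wald-Wolfowitz theorem \cite{DWW} states that a randomized rule with finitely many outcomes can be replaced by a deterministic one with the same outcome probabilities under each of finitely many nonatomic laws. We apply it to sampling $\bm A$ from its conditional law given $\bm Y$. This yields a map $\bm F$ into the support of $\mu$ such that $\J f=f\circ\bm F$ satisfies $\T_\mu\J=\T_\mu\T_\mu^*$. In particular $\bm F(\bm Y)$ has law $\mu$, the PDF $p$ is invariant, and $\J:L^2(\mu)\to L^2(p)$ is an isometry.

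Since $\G=\J\T_\mu$, we have $\G\J=\J\T_\mu\T_\mu^*$. Hence $\|\G v-v\|\leq\lambda\|v\|$ on a subspace of dimension $r+1$. For any $\P$ of rank at most $r$, this subspace contains a unit vector with $\P v=0$. Then $\|\Q\G v-v\|\leq\lambda$, and telescoping gives $\|(\Q\G)^\ell v\|\geq1-\ell\lambda$. Thus $\Lambda^{\rm rec}(r)\geq1/(2\lambda)$, and we let $\lambda$ decrease to $3\eps(4r)$.
\end{proof}

\section{The wide network limit}
\label{sec:wide}

From now on the components of the noise are independent, with a common PDF $\rho$ such that
\begin{equation}
\sum_{k\in\mathbb{Z}}\|\rho\|_{L^2([k,k+1])}<\infty.
\label{amalgam}
\end{equation}
This covers Gaussian noise, as well as the square-integrable densities with bounded support considered in \cite{VL}. The {\em capacity of a neuron} is
\begin{equation}
C=\sup I(A;A+\xi),
\end{equation}
where $I$ is mutual information in nats, $\xi$ has PDF $\rho$, and the supremum is over random variables $A\in[-1,1]$ independent of $\xi$. We have $0<C<\infty$ (see \ref{app:capacity}). Shannon's {\em reliability function} \cite{Gallager} is
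\begin{equation}
E(R)=\limsup_{N\to\infty}-\frac1N\log\eps\left(\lceil e^{NR}\rceil\right)\in[0,\infty].
\end{equation}
Below, $c$ denotes a positive constant that depends only on $\rho$ and on the rates involved.

\begin{theorem}
\label{thm:phase}
Let $r=\lceil e^{NR}\rceil$.
\begin{enumerate}
\item[(i)] If $R>C$, then for all large $N$ every network \eqref{net}, with any depth and input law, admits projections of rank at most $r$ such that
\begin{equation}
\|\Phi(n,m)\|\leq e^{-cN(n-m)},\qquad 0\leq m\leq n\leq L.
\label{fast}
\end{equation}
\item[(ii)] If $0\leq R<C$, then $\kappa(r)\geq1-e^{-cN}$ and $\Lambda^*(r)\geq e^{cN}$ for all large $N$. Moreover,
\begin{equation}
\limsup_{N\to\infty}\frac1N\log\Lambda^*(r)=\sup_{R'>R}\min\{R'-R,\,E(R')\}.
\label{exponent}
\end{equation}
\item[(iii)] If $E$ is continuous at $R\in(0,C)$, then $\limsup_{N\to\infty}N^{-1}\log\Lambda^{\rm rec}(r)=E(R)$.
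\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $R_1\in(C,R)$ and take $\nu$ from Lemma \ref{lem:capacity}(i) at rate $R_1$. Lemma \ref{lem:trunc} with $\nu_N=\nu^{\otimes N}$ and $\Gamma=e^{NR_1}$ gives $\kappa(r)^{1/2}\leq e^{-cN}$. Choosing the best projection at each layer yields \eqref{fast}.

The first two claims in (ii) follow from Theorems \ref{thm:kappa} and \ref{thm:length}, and from Lemma \ref{lem:capacity}(ii) at a rate in $(R,C)$. To prove \eqref{exponent} we may replace $\Lambda^*(r)$ by $t(r)$. Let $\tau>0$ and $\ell=\lceil e^{N\tau}\rceil$. If $\tau<\min\{R'-R,E(R')\}$, then $\ell\,\eps(r\ell)<1$, and hence $t(r)>\ell$, for infinitely many $N$. Conversely, if $t(r)>\ell$ for infinitely many $N$, then for those $N$
\[
\eps\left(\lceil e^{N(R+\tau)}\rceil\right)\leq\eps(r\ell)<e^{-N\tau}.
\]
So $E(R+\tau)\geq\tau$, and the supremum in \eqref{exponent} is at least $\tau$. Statement (iii) follows from Proposition \ref{prop:rec} and the monotonicity of $\eps$.
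\end{proof}

\noindent
{\bf Remark:} Above capacity the memory can be discarded with an error that does not grow with depth. Let $V_n$ be the range of $\P_n$ in (i). For $n\geq2$ enlarge it to $V_n+\G(n,1)V_1$, which at most doubles the rank and preserves \eqref{fast}. The memoryless recursion $\hat q_0=u$, $\hat q_n=\P_n\G(n,n-1)\hat q_{n-1}$ then gives $\hat q_n=\G(n,1)\P_1q_1$. Hence $\|q_n-\hat q_n\|\leq e^{-cN}\|u\|$ for all $n$ and all $u$.

\vs\noindent
{\em An example:} Let the noise be uniform on $[-b,b]$, and write $1/b=k+\theta$ with $k$ an integer and $0\leq\theta<1$. After an affine change of variables, a neuron has input $a\in[0,k+\theta]$ and noise uniform on $[0,1)$. The fractional part $V$ of the output is uniform whatever $a$ is, and the output is the unique point of $V+\mathbb{Z}$ in $[a,a+1)$. Given $V$, the neuron is thus a noiseless quantizer with $k+1+\beta$ levels, where $\beta$ is the indicator of $\{V<\theta\}$. The input law with masses
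\[
\frac{k+1-j}{(k+1)(k+2)}\ \text{ at } j,\qquad\frac{j+1}{(k+1)(k+2)}\ \text{ at } j+\theta,\qquad j=0,\ldots,k,
\]
makes these levels equally likely for almost every $V$. Given all the fractional parts, a layer has $Z=\prod_{i=1}^N(k+1+\beta_i)$ possible outputs. Counting outputs, and using independent random codewords, we obtain
\begin{equation}
\E\,(1-Z/K)_+\leq\eps(K)\leq\E\min\{1,K/Z\}.
\label{uniform}
\end{equation}
This recovers the known capacity $C=(1-\theta)\log(k+1)+\theta\log(k+2)$ \cite{Oettli}. In particular, for $b\geq1$ the critical rank is $2^{N/b}$.

For $\theta>0$ we can also resolve the transition. Suppose that
\[
\log r=NC+x\sqrt{N\theta(1-\theta)}\,\log\frac{k+2}{k+1}+o(\sqrt N).
\]
The central limit theorem for $\log Z$, equation \eqref{uniform}, and Theorem \ref{thm:kappa} with $j=N$ give
\begin{equation}
\lim_{N\to\infty}\kappa(r)=\frac1{\sqrt{2\pi}}\int_x^\infty e^{-y^2/2}dy.
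\end{equation}
For $\theta=0$ we have $\eps(K)=(1-(k+1)^N/K)_+$, and therefore $t(r)=1+\lceil(k+1)^N/r\rceil$. In this case the product of rank and memory length is of order $e^{NC}$ for all $r\leq e^{NC}$.

\section{Long memory in sparse $\tanh$ networks}
\label{sec:tanh}

The lower bound in Theorem \ref{thm:length} uses layer maps that decode an optimal code, and such maps may be very complex. We now show that the threshold $C$ is attained by ordinary layers \eqref{tanhlayer} with noise on every neuron, if the widths alternate between $N$ and a constant multiple of $N$. The proof of Theorem \ref{thm:phase}(i) applies at each narrow layer. Hence every such network has $\Lambda(\lceil e^{NR}\rceil)\leq2$ when $R>C$ and $N$ is large.

The construction combines concatenated codes \cite{Forney} and expander codes \cite{SS,BZ}, in the manner of Taylor's fault-tolerant memories \cite{Taylor}. Expander codes were used to build associative memories in \cite{CF}.

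\begin{theorem}
\label{thm:tanh}
Suppose that $\rho$ also has a finite first moment, and let $0<R<C$. There are constants $\Delta,c>0$ such that, for all large $N$, there exist an input law and a network with layers \eqref{tanhlayer} with the following properties.
\begin{enumerate}
\item[(i)] Even layers have $N$ neurons and odd layers have between $N$ and $\Delta N$ neurons. Each neuron has at most $\Delta$ inputs. The weights and biases are bounded by $\Delta$ and have period two in $n$.
\item[(ii)] If $0\leq m<n\leq L\leq e^{cN}$, then
\begin{equation}
s_k(\G(n,m))\geq1-e^{-cN}\qquad\text{for all}\quad k\leq e^{N(R+2c)}.
\label{tanhmodes}
\end{equation}
Consequently, $\|\Phi(n,m)\|\geq1-e^{-cN}$ for all projections of rank at most $\lceil e^{NR}\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $R_1<C$ and $\eta>0$ with $(1-\eta)R_1>R$, and take $\alpha$ and $\Delta_0$ from Lemma \ref{lem:outer}. By Lemma \ref{lem:capacity}(ii) there is a length $N_0$ and an inner code $\{\bm a_z:z\in\mathbb{Z}_J\}\subset(-1,1)^{N_0}$, with $J\geq e^{N_0R_1}$, whose decoder $D$ has error probability at most $\alpha/8$ for each codeword. Translation is continuous in $L^1$, so there is $\zeta>0$ such that
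\begin{equation}
\Prob\{D(\bm a+\bm\xi)\neq z\}\leq\alpha/4\qquad\text{whenever}\quad\|\bm a-\bm a_z\|_\infty\leq\zeta.
\label{robust}
\end{equation}
Divide each even layer into $B=\lfloor N/N_0\rfloor$ blocks of $N_0$ neurons. Leftover neurons get zero weights. Let $\mathscr{C}\subset\mathbb{Z}_J^B$ and $\Psi$ be the outer code and the correction map of Lemma \ref{lem:outer}.

We first construct two consecutive layers. Given the blocks $\bm y_1,\ldots,\bm y_B$ of an even layer, the desired pre-activation of block $i$ in the next even layer is
\begin{equation}
\artanh\bm a_{\Psi_i(\bm z)},\qquad\bm z=(D(\bm y_1),\ldots,D(\bm y_B)).
\label{target}
\end{equation}
This is a Borel function of at most $\Delta_0N_0$ variables. Up to relabeling of the variables, only finitely many such functions occur as $i$ and $N$ vary. Networks with one hidden $\tanh$ layer are dense among Borel functions for convergence in any probability measure \cite{HSW}. We apply this to a Gaussian measure $\gamma$ on these variables. Lemma \ref{lem:trunc} gives $\Prob\{\bm a+\bm\xi\in S\}\leq\Gamma\gamma(S)+\omega(\Gamma)$ for every Borel set $S$ and every $\bm a$ in the cube. Hence a fixed hidden layer computes \eqref{target} within $\zeta/2$ with probability at least $1-\alpha/24$, whatever the activations before the noise.

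Next replace each hidden neuron by a fixed large number of copies, average the copies, and subtract the mean of the noise through the bias. By the law of large numbers, the noise in the hidden layer changes the result by at most $\zeta/2$ with probability at least $1-\alpha/24$. Call block $i$ {\em faulty} if its new activation is not within $\zeta$ of $\bm a_{\Psi_i(\bm z)}$. Since $\tanh$ is $1$-Lipschitz, this has probability at most $\alpha/12$. We use disjoint hidden neurons for different blocks, and add idle ones if there are fewer than $N$. This gives (i).

Say that an activation vector {\em represents} $\bm U\in\mathscr{C}$ if block $i$ is within $\zeta$ of $\bm a_{U_i}$ for all but at most $\alpha B/2$ indices $i$. Condition on such an activation vector at an even layer. By \eqref{robust} and Hoeffding's inequality, $\bm z$ differs from $\bm U$ in at most $\alpha B$ positions, except with probability $e^{-c'B}$. The number of faulty blocks has mean at most $\alpha B/12$. It is a function of $2B$ independent noise vectors, one for each block and one for each hidden group, and each of them affects at most $\Delta_0$ blocks. By the bounded differences inequality \cite{McDiarmid}, this number is at most $\alpha B/6$, except with probability $e^{-c'B}$. Outside these two events, at most $\alpha B/3+\alpha B/6=\alpha B/2$ blocks of the next even layer are wrong, so that layer again represents $\bm U$. Moreover, $\bm U$ is recovered from $\bm z$ by iterating $\Psi$.

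Take $\bm U$ uniform on $\mathscr{C}$, and let $\bm X_0$ be $(\bm a_{U_1},\ldots,\bm a_{U_B},\bm 0)$ plus independent noise. Adding one layer if necessary, assume that $L$ is even. With probability at least $1-(L+2)e^{-c'B}$, the word $\bm U$ is recovered from both $\bm X_0$ and $\bm X_L$. Since $|\mathscr{C}|\geq e^{(1-\eta)R_1(N-N_0)}$, Lemma \ref{lem:message} gives \eqref{tanhmodes} for $\G(L,0)$ when $c$ is small. The general case follows from $\G(L,0)=\G(L,n)\G(n,m)\G(m,0)$. The last claim follows from Lemma \ref{lem:rank}(i).
\end{proof}

One may also try to shrink a network by keeping a subset of its neurons. The corresponding Zwanzig projection is a conditional expectation and has infinite rank, so Theorem \ref{thm:tanh} does not apply directly. Nevertheless, in the networks above no fixed fraction of the narrow width can be eliminated with short memory.

\begin{proposition}
\label{prop:zwanzig}
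Let $0<\theta<1$, and take the network of Theorem \ref{thm:tanh} with $R\in(\theta C,C)$. Let each $\P_j$ be the conditional expectation given any set of at most $\theta N$ neurons of $\bm X_{L-j}$. There is $c'>0$, independent of these sets, such that for large $N$
\[
\|\G(n+1,n)\Phi(n,m)\|\geq1-e^{-c'N},\qquad0\leq m<n<L\leq e^{c'N}.
\]
\end{proposition}

\begin{proof}
Let $r=\lceil e^{NR}\rceil$. For $j<L$, the operator $\G(j+1,j)\P_j$ factors through an operator $\T_\mu$ for $\lfloor\theta N\rfloor$ neurons. Since $R/\theta>C$, Theorem \ref{thm:phase}(i) shows that it is within $e^{-c_1N}$ of an operator of rank at most $r$. Multiply \eqref{dyson} on the left by $\G(n+1,n)$. The right hand side is then within $Le^{-c_1N}$ of an operator of rank at most $Lr$. Therefore
\[
\|\G(n+1,n)\Phi(n,m)\|\geq s_{Lr+1}(\G(n+1,m))-Le^{-c_1N},
\]
and the claim follows from \eqref{tanhmodes}.
\end{proof}

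\section{From deep networks to shallow networks}
\label{sec:shallow}

We now turn the reduction above capacity into an actual neural network. Let the noise be centered Gaussian with variance $\sigma^2$, in which case $C\leq\frac12\log(1+\sigma^{-2})$. Let $\mathscr{N}_N$ be the class of outputs $q_L$, with $|u|\leq1$, of noisy networks whose first layer has the form \eqref{tanhlayer} and $N$ neurons. The number, widths and maps of the later layers are arbitrary. The upper bound below is an importance sampling argument of the kind used for channel resolvability \cite{HV}; see also \cite{CD}. The link with neural networks is that a saturated Gaussian likelihood ratio is a $\tanh$ neuron.

\begin{theorem}
\label{thm:shallow}
The following statements hold for all large $N$.
\begin{enumerate}
\item[(i)] If $R>C$, every $q_L\in\mathscr{N}_N$ is within $e^{-cN}$, uniformly on $\mathbb{R}^d$, of a noiseless $\tanh$ network with affine output and two hidden layers of at most $2N$ and $\lceil e^{NR}\rceil$ neurons. The second hidden layer can be drawn at random, independently of $q_L$, with failure probability at most $\exp(-e^{cN})$. All parameters after the first layer are bounded by $e^{O(N)}$.
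\item[(ii)] If $R<C$, there is $q_L\in\mathscr{N}_N$ whose uniform distance exceeds $1/2$ from every noiseless $\tanh$ network with at most two hidden layers and at most $e^{NR}$ parameters, each bounded by $e^{N^2}$. One can take $\bm F_0(\bm x)=\tanh\bm x$, and all later layers of the form \eqref{tanhlayer} with width $O(N^4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $C<R_1<R_2<R$, and set $\Gamma=e^{NR_2}$ and $M=\lceil e^{NR}\rceil$. Take $\nu$ from Lemma \ref{lem:capacity}(i) at rate $R_1$, let $\nu_N=\nu^{\otimes N}$, and let $w(\bm a,\bm y)=\rho_N(\bm y-\bm a)/\nu_N(\bm y)$. With $\bm z=\bm W_0\bm x+\bm b_0$ and $\bm a=\tanh\bm z$ we have
\[
q_L(\bm x)=\int q_{L-1}(\bm y)\,w(\bm a,\bm y)\,\nu_N(\bm y)\,d\bm y.
\]
Let $g$ equal $q_{L-1}$ on $[-N,N]^N$ and zero elsewhere, and define
\begin{equation}
\psi=\frac{\Gamma w}{\Gamma+w}=\frac\Gamma2\left[1+\tanh\left(\frac12\log\frac w\Gamma\right)\right].
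\label{psi}
\end{equation}
Since $0\leq w-\psi\leq w\min\{1,w/\Gamma\}$,
\[
\left|q_L(\bm x)-\int g\psi\,\nu_N\,d\bm y\right|\leq\Prob\{w(\bm a,\bm a+\bm\xi)>e^{NR_1}\}+e^{N(R_1-R_2)}+\Prob\{\|\bm\xi\|_\infty>N-1\}.
\]
This is exponentially small, uniformly in $\bm a\in[-1,1]^N$.

Draw $\bm y_1,\ldots,\bm y_M$ independently from $\nu_N$, and let $\eta=(\Gamma/M)^{1/4}$. The variables $g(\bm y_j)\psi(\bm a,\bm y_j)$ are bounded by $\Gamma$. Their second moment is at most $\Gamma$, because $\psi^2\leq\Gamma w$. By Bernstein's inequality, for fixed $\bm a$ the average
\begin{equation}
\frac1M\sum_{j=1}^Mg(\bm y_j)\psi(\bm a,\bm y_j)
\label{average}
\end{equation}
is within $\eta$ of its mean, except with probability $2\exp(-\sqrt{M/\Gamma}/4)$. On the support of $g$ we have $|\partial\psi/\partial a_i|\leq\Gamma(N+1)/\sigma^2$. A union bound over a grid of $e^{O(N^2)}$ points therefore makes the error at most $2\eta$ on the whole cube, with the stated probability.

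It remains to write \eqref{average} as a network. The function $\log w(\bm a,\bm y_j)$ is affine in the $2N$ quantities $a_i$ and $a_i^2$, and
\[
\left|a_i^2-1+\frac{\tanh(z_i+h)-\tanh z_i}{h}\right|\leq h.
\]
With $h=\eta/(N\Gamma)$, this substitution for $a_i^2$ changes \eqref{average} by $O(\eta)$. By \eqref{psi}, the result is a network whose first hidden layer consists of $\tanh z_i$ and $\tanh(z_i+h)$, and whose second has one neuron for each $\bm y_j\in[-N,N]^N$. Its parameters after the first layer are $e^{O(N)}$, by the bounds on $\nu$ in Lemma \ref{lem:capacity}(i).

For (ii), choose $R_1\in(R,C)$ with $R_1>0$, and take the code of Lemma \ref{lem:capacity}(ii) of size $K=\lceil e^{NR_1}\rceil$. The inputs $\bm x_k=\artanh\bm a_k$ have bounded components. Fix $\chi:\{1,\ldots,K\}\to\{\pm1\}$. Then $\chi(D(\bm X_1))$ is a Boolean function of the $O(N)$ signs of $X_{1,i}-\tau_j$. It is computed by a layered threshold circuit of width $O(N)$ and depth $e^{O(N)}$, which carries these signs along, tests one sign pattern per layer, and accumulates the disjunction of the tests. The gates can be taken with weights $\pm1$ and pre-activations of modulus at least one.

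Replace each gate by $N^3$ identical $\tanh$ neurons with gain $N$, and each wire by the average over the copies. The noise in each pre-activation, before the gain, is Gaussian with variance $O(N^{-2})$. By a union bound, with probability $1-o(1)$ it is below $1/3$ at all $e^{O(N)}$ gates. Compute the initial signs by $\tanh(N^3(X_{1,i}-\tau_j))$; with probability $1-O(1/N)$ all these arguments have modulus at least $N$. On these two events, induction over the layers shows that every activation is within $2e^{-2N/3}$ of the correct sign. Let $u$ be the sign of the average over the copies of the last gate. Then $|q_L(\bm x_k)-\chi(k)|\leq1/4$ for all $k$.

If (ii) were false, the shallow networks in question would realize all $2^K$ patterns $\chi$ on the points $\bm x_k$ with margin $1/4$. Their outputs at these points are Lipschitz in the parameters with constant $e^{O(N^2)}$. Rounding the parameters shows that they realize at most $\exp(O(N^2e^{NR}))$ such patterns, which is less than $2^K$ for large $N$.
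\end{proof}

\section{Summary}
\label{sec:summary}

We showed that worst-case MZ reduction of a noisy neural network is equivalent to channel coding over one of its layers. The optimal contraction factor is essentially a probability of correct decoding, and the optimal memory length solves $\ell\,\eps(r\ell)\approx1$ up to universal constants. For wide networks, the memory can always be removed when the logarithm of the rank per neuron exceeds the capacity $C$. Below $C$ it can last for exponentially many layers, even in sparse $\tanh$ networks. In particular, at a fixed noise level no weight-independent guarantee of short memory is possible with a subexponential number of resolved variables. For Gaussian noise the same constant gives the cost of reducing the depth to two hidden layers.

Two questions remain open. For layers of the form \eqref{tanhlayer} we proved that the threshold is sharp, but not that the exponent \eqref{exponent} is attained. Also, our construction uses alternating widths. Padding the narrow layers with idle neurons shows that, for $\tanh$ networks of constant width, the critical rate is positive and at most $C$. We do not know its value.

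\appendix

\section{Capacity of a neuron}
\label{app:capacity}

This appendix records classical facts of information theory in the form used above.

\begin{lemma}
\label{lem:capacity}
Assume \eqref{amalgam}. Then $0<C<\infty$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $R>C$, there are $c>0$ and a PDF $\nu$ on $\mathbb{R}$ such that, for all $N$ and all $\bm a\in[-1,1]^N$,
\[
\Prob\left\{\prod_{i=1}^N\frac{\rho(\xi_i)}{\nu(a_i+\xi_i)}>e^{NR}\right\}\leq e^{-cN}.
\]
Moreover, $\nu(y)\geq c\,2^{-|y|}$, and $\nu$ is bounded if $\rho$ is.
\item[(ii)] If $R<C$, there are $c>0$, a finite set $\mathscr{A}\subset(-1,1)$ and finitely many thresholds $\tau_j$ with the following property. For all large $N$ there is a code in $\mathscr{A}^N$ of size $\lceil e^{NR}\rceil$ in which every codeword has error probability at most $e^{-cN}$, and whose decoder depends only on the signs of $y_i-\tau_j$.
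\end{enumerate}
\end{lemma}

\begin{proof}
Distinct translates of $\rho$ differ, so $C>0$. Let $m_k=\|\rho\|_{L^2([k-1,k+2])}+2^{-|k|}$ and $Z=\sum_km_k$, and let $\nu_0=m_k/Z$ on $[k,k+1)$. For $|a|\leq1$,
\begin{equation}
\int\frac{\rho(y-a)^2}{\nu_0(y)}\,dy\leq Z\sum_km_k=Z^2.
\label{chi2}
\end{equation}
By Jensen's inequality, the relative entropy of each $\rho(\cdot-a)$ with respect to $\nu_0$ is at most $2\log Z$. Hence $C\leq2\log Z$.

Kemperman's theorem \cite{Kemperman} (see also \cite[Ch.~5]{PWbook}) states that when $C<\infty$ there is a law $\nu_*$, a total variation limit of output laws, with respect to which every $\rho(\cdot-a)$ has relative entropy at most $C$. In particular $\nu_*$ has a density, which is at most $\sup\rho$. Set $\nu=(1-\eta)\nu_*+\eta\nu_0$, with $\eta>0$ so small that $C'=C-\log(1-\eta)<R$. The variable $\iota=\log(\rho(\xi)/\nu(a+\xi))$ satisfies
\[
\E\iota\leq C',\qquad\E e^{\iota}\leq Z^2/\eta,\qquad\E e^{-\iota}\leq1,
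\]
where the second bound follows from \eqref{chi2}. Taylor's formula then gives $\E e^{s\iota}\leq\exp(sC'+Bs^2)$ for $0<s\leq1/2$, with $B$ independent of $a$. Chernoff's bound with small $s$ proves (i).

Mutual information is the supremum of its values over quantizations of the output into finitely many intervals \cite[Ch.~4]{PWbook}. Fix an input law and a quantization for which it exceeds $R$. The transition probabilities are continuous in $a$, so the input law can be replaced by one with finite support in $(-1,1)$. This yields a discrete memoryless channel of capacity larger than $R$. For such a channel, the maximal error probability of the best code of rate $R$ decays exponentially \cite[Ch.~5]{Gallager}. This proves (ii).
\end{proof}

\section{A locally correcting outer code}
\label{app:outer}

The following Lemma is a form of the expander code construction of Sipser and Spielman \cite{SS}. We include the proof because we need constants that do not depend on the alphabet. We write $d_H$ for the Hamming distance.

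\begin{lemma}
\label{lem:outer}
For every $\eta\in(0,1)$ there are $\alpha\in(0,1)$ and $\Delta_0$ with the following property. For all large $B$ and all $J\geq2$, there are a set $\mathscr{C}\subset\mathbb{Z}_J^B$ with $|\mathscr{C}|\geq J^{(1-\eta)B}$ and a map $\Psi:\mathbb{Z}_J^B\to\mathbb{Z}_J^B$ such that
\[
d_H(\Psi(\bm z),\bm U)\leq\tfrac13\,d_H(\bm z,\bm U)\qquad\text{whenever}\quad\bm U\in\mathscr{C},\quad d_H(\bm z,\bm U)\leq\alpha B.
\]
Each output of $\Psi$ reads at most $\Delta_0$ inputs, and each input is read by at most $\Delta_0$ outputs.
\end{lemma}

\begin{proof}
Take $32$ groups of $m=\lfloor\eta B/64\rfloor$ checks, and join each of the $B$ symbols to one random check in each group. Expose the $32s$ edges of a set of $s$ symbols one at a time. Each edge hits a check already used with probability at most $s/m$. So the set has fewer than $30s$ neighbors with probability at most $2^{32s}(s/m)^{2s}$. For small $\alpha$,
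\[
\sum_{1\leq s\leq3\alpha B}\left(\frac{eB}{s}\cdot\frac{2^{32}s^2}{m^2}\right)^s<1.
\]
Hence there is a graph in which every set of $s\leq3\alpha B$ symbols has at least $30s$ neighbors. Split each check into as few checks of degree at most $\lceil64/\eta\rceil$ as possible. This preserves the expansion and leaves at most $\eta B$ checks.

Let $\mathscr{C}$ be the set of words whose sum over every check is zero modulo $J$. Then $|\mathscr{C}|\geq J^{(1-\eta)B}$. Given $\bm z$, each check containing symbol $i$ proposes the value of $z_i$ that would satisfy it. Let $\Psi_i(\bm z)$ be the value proposed by more than $16$ checks, or $z_i$ if there is none. The locality claim holds with $\Delta_0=32\lceil64/\eta\rceil$.

Let $S$ and $S'$ be the sets where $\bm z$ and $\Psi(\bm z)$ differ from $\bm U$, with $|S|\leq\alpha B$. Suppose that $|S'|>|S|/3$, and choose $T\subset S'$ with $|T|=\lfloor|S|/3\rfloor+1$. The set $S\cup T$ has $s\leq3\alpha B$ elements and at least $30s$ neighbors. So at most $4s$ of its $32s$ edges end at checks that contain two or more of its elements. On the other hand, for each $i\in T$ at least $16$ checks propose a wrong value, and each of these contains an element of $S\setminus\{i\}$. Hence $16|T|\leq4(|S|+|T|)$, i.e., $|T|\leq|S|/3$, a contradiction.
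\end{proof}

\end{document}
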